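# Optimal Convex Loss Functions for Linear Pricing Policies with Transaction Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex pricing losses are meant to be minimized over linear policies, but their revenue guarantees concern the minimizer over all functions. We ask what the fitted linear policy earns compared with other linear policies. For the hinge and quantile losses of Biggs (2022), it can earn almost nothing, even when valuations are log-concave and the optimal policy is linear. We then find the best guarantee available to any convex loss. It is an explicit function $\rho(\gamma)$ of the benchmark policy's conversion rate $\gamma$, which tends to $0.4836\ldots$ as $\gamma\to1$ and behaves like $1/\ln(1/\gamma)$ as $\gamma\to0$. It is attained by fitting a hinge loss on relative prices and rescaling the result. The guarantee holds in every dimension, with no shape restriction on demand and no assumption that the model is well specified. We also find the exact guarantee when valuations are observed.

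## 1. Introduction

A seller's records typically show who was offered which price and whether they bought. Biggs (2022) proposed learning a pricing policy from such records by minimizing a convex loss, which is tractable when prices are linear in the features. If the valuation survival function is log-concave, his hinge and quantile losses earn at least $0.7715$ and $0.749$ of the optimal revenue.

As that paper notes, these bounds require the policy class to contain the pointwise minimizer of the loss. Its results for linear policies control the surrogate risk rather than revenue. This leaves a question about the method as it is actually run:

> When a convex loss is minimized over linear policies, what fraction of a good linear policy's revenue is guaranteed, and which loss guarantees the most?

The answer depends on the benchmark's *conversion rate*, the fraction of its quoted prices that it collects. We determine the optimal guarantee for every conversion rate below one, together with a loss that attains it.

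## 2. Contributions

- **Failure of existing losses:** With two features, log-concave valuations and a linear optimal policy, the hinge and quantile losses can earn an arbitrarily small fraction of the optimum. Cross-validation does not repair this (Proposition 1).
- **Expected revenue guarantees:** A *relative hinge* loss earns at least $\rho(\gamma)$ times the revenue of every policy in the class with conversion rate at least $\gamma$. This holds for any convex class containing zero and any valuation distribution with finite mean (Theorem 1).
- **Optimality among convex losses:** No convex loss on transaction data guarantees more. Having transactions instead of valuations costs exactly as much as multiplying the conversion rate by a constant, approximately $0.711$ (Theorem 2).
- **Finite-sample bounds:** Excess surrogate risk translates into lost revenue, which gives a revenue bound for the empirical minimizer (Corollary 2).

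## 3. Other related literature

With observed valuations, Mohri and Muñoz Medina (2014) show that convex surrogates cannot always recover the optimal price. Huchette et al. (2020) show that finding the best linear policy is computationally hard. Muñoz Medina and Vassilvitskii (2017) bound revenue through the squared error of a valuation predictor, using piecewise constant prices. The market-clearing loss of Shen et al. (2019), specialized to one buyer, is the valuation loss that we prove optimal in Theorem 2.

Chen et al. (2021) obtain a guarantee of $1/2$ for one product from transaction data without features. Tang et al. (2026) study prices that are concave functionals of the valuation distribution. Neither treats a restricted class of contextual policies. We know of no earlier dimension-free multiplicative guarantee for a convex pricing loss over a misspecified linear class.

Our question has a counterpart in classification, where Ben-David et al. (2012) compare convex losses by their guarantees for linear predictors. The use of rare, high-leverage examples against convex losses is familiar from Long and Servedio (2010).

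Randomizing the logarithm of a price, and testing against equal-revenue distributions, are standard in robust pricing (Bergemann and Schlag 2008). Gallego and Berbeglia (2021) bound the revenue from scaling a given price vector. Our formula for valuation data coincides, after normalization, with the maxmin revenue for a known mean and upper bound (Carrasco et al. 2018). Our main new steps are to connect these ideas to the optimality condition of a convex fit, and to identify exactly what binary outcomes take away.

## 4. Model

We use the model of Biggs (2022) without its log-concavity assumption. A customer has features $X$ and an unobserved valuation $V>0$ with $\mathbb EV<\infty$. We call their joint law a *market*. The logged price $P$ has a known density $\phi(\cdot|X)>0$ on $(0,\infty)$ and is independent of $V$ given $X$. The seller observes $X$, $P$ and $Y=\mathbf 1\{P\le V\}$.

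A *policy* is a nonnegative function $\pi(X)$ with finite mean. It is *linear* if $\pi(X)=\langle\theta,X\rangle$. Its revenue and conversion rate are
$$\mathcal R(\pi)=\mathbb E[\pi\,\mathbf 1\{\pi\le V\}],\qquad \gamma(\pi)=\mathcal R(\pi)/\mathbb E\pi .$$

### 4.1. Convex relaxations

A *convex transaction loss* is a measurable function $L(t,Y,P)$ that is convex in the fitted value $t>0$. It may depend on $X$ only through $\phi(\cdot|X)$. For a given logging density, put
$$\ell(t,v)=\int_0^\infty L(t,\mathbf 1\{p\le v\},p)\,\phi(p)\,dp,$$
which we require to converge absolutely for $t,v>0$. Our positive results hold for every logging policy. Our negative results use any one logging density common to all customers.

A *convex valuation loss* is any measurable $\ell(t,v)$ that is convex in $t$ and locally bounded in $v$. For both kinds of loss, the value at $t=0$ is the limit as $t\downarrow0$, possibly $+\infty$. The *risk* of $\pi$ is its expected loss. We write $g(t,v)$ for minus the right derivative of $\ell$ in $t$. It is nonincreasing and right-continuous in $t$.

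**Definition 1.** The *guarantee* of a loss at conversion rate $\gamma$ is the infimum of
$$\sup_{c>0}\mathcal R(c\hat\pi)\big/\mathcal R(\pi).$$
The infimum is over all $d$, all markets with compact support in $\mathbb R^d\times(0,\infty)$, all risk minimizers $\hat\pi$ among linear policies, and all linear policies $\pi$ with $\gamma(\pi)\ge\gamma$. The guarantee is zero if some such market has no risk minimizer.

The multiplier $c$ keeps the policy linear. For the hinge loss of Biggs (2022), choosing $c$ is the same as choosing the loss parameter, which that paper does by cross-validation.

**Proposition 1.** *Fix $\varepsilon>0$ and finitely many parameter values for the hinge and quantile pricing losses. There is a market with two features and log-concave conditional survival functions such that:*

1. *the optimal policy $p^*$ is linear and sells to every customer;*
2. *for each of these losses, every fitted linear policy satisfies $\sup_c\mathcal R(c\hat\pi)\le\varepsilon\mathcal R(p^*)$.*

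The proof is in Appendix A. Both losses grow quadratically with a customer's price scale, while revenue grows linearly. Customers who contribute almost no revenue can therefore determine the fit.

## 5. Relative hinge pricing loss function

**Definition 2.** For $\lambda>0$, the relative hinge pricing loss is
$$L_\lambda(t,Y,P)=\lambda t+\frac{Y}{\phi(P|X)}\,\frac{(P-t)^+}{P}.$$

Like the hinge loss of Biggs (2022), it penalizes a fitted value below a price that sold. The shortfall is now measured as a fraction of that price, and the overpricing hinge is replaced by a linear charge on every arrival. Over a polyhedral set of linear policies, empirical minimization is a linear program.

### 5.1. Characterization of the pricing policy

**Lemma 1.** *For $L_\lambda$, we have $g(t,v)=\ln^+(v/t)-\lambda$.*

*Proof.* The propensity cancels, so $\ell(t,v)=\lambda t+\int_0^v(1-t/p)^+dp$. Differentiate in $t$. ∎

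The unrestricted fit therefore solves $\mathbb E[\ln^+(V/t)\mid X]=\lambda$. The slope depends only on $v/t$ and is never below $-\lambda$. The risk is continuous and at least $\lambda\mathbb E\pi$, so it has a minimizer among linear policies.

### 5.2. Expected revenue bounds

We first define some absolute constants. For $z\in[2,2.1]$, let
$$w=e^{1-z},\qquad \omega=1+\sqrt{2-2/z+w^2},\tag{1}$$
and choose $z$ so that
$$\omega-\ln\omega=\ln z+1-w.\tag{2}$$
A root exists because the left side minus the right is $0.014\ldots$ at $z=2$ and $-0.063\ldots$ at $z=2.1$. Put $\kappa=1/(\omega+w-1/z)$. Numerically, $z\approx2.0184$, $\omega\approx2.0675$ and $\kappa\approx0.5173$. The proofs use only the immediate bounds $2<\omega<e$, $w<0.37$ and $0<\kappa<1$.

For $\gamma\in(0,1]$, let $u\ge\omega$ solve
$$u-\ln u=\omega-\ln\omega+\ln(1/\gamma),\qquad\text{and put}\qquad \rho(\gamma)=\frac1u,\quad q=\frac\gamma u.\tag{3}$$

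**Theorem 1.** *Let $\gamma\in(0,1]$ and $\lambda=q/\kappa$. There is a random variable $C>0$, whose law depends only on $\gamma$, with the following property. Let $\Pi$ be a convex set of policies containing $0$, and let $\pi\in\Pi$ have $\gamma(\pi)\ge\gamma$. If $\hat\pi$ minimizes the risk of $L_\lambda$ over $\Pi$, then*
$$\mathbb E_C\,\mathcal R(\omega C\hat\pi)\ \ge\ \rho(\gamma)\,\mathcal R(\pi).$$
*More generally, if $\hat\pi\in\Pi$ has risk within $\delta$ of the infimum, then for every $\eta\in(0,1)$,*
$$\mathbb E_C\,\mathcal R\big((1-\eta)\omega C\hat\pi\big)\ge\rho(\gamma)\mathcal R(\pi)-\frac{2\delta}\eta-\eta\Big[\Big(2+\ln\frac1\eta\Big)\mathbb E\pi+\mathbb EV\Big].\tag{4}$$

In particular, $L_\lambda$ has guarantee at least $\rho(\gamma)$, and a random multiplier achieves this without validation data. The multiplier comes from the next lemma, proved in Appendix A.

**Lemma 2.** *Let $h(r)=\kappa\ln^+(\omega r)$. There are a function $N$ and a random variable $C\ge q$ such that, for all $r>0$,*
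$$h(r)+r\,(1-h(r))^+\le N(r)\le2+\ln^+r,\qquad (u-1)\,\mathbb E[C\,\mathbf 1\{C\le r\}]=(N(r)-q)^+.$$

*Proof of Theorem 1.* Put $\tilde\pi=(1-\eta)\hat\pi+\eta\pi/\omega\in\Pi$, $S=\omega\tilde\pi$ and $r=V/S$. Where $S=0$, both $\hat\pi$ and $\pi$ vanish, and we read the products below as zero.

*Step 1: near-optimality.* Convexity gives
$$\ell(\hat\pi,V)\ge\ell(\tilde\pi,V)+g(\tilde\pi,V)(\tilde\pi-\hat\pi).$$
The last term is integrable, since $|\tilde\pi-\hat\pi|\le\tilde\pi/(1-\eta)$ and $t|g(t,v)|\le v+\lambda t$. Its expectation is therefore at most $\delta$. By Lemma 1, $\kappa g(\tilde\pi,V)=h(r)-q$. Also $\pi-S=\omega\frac{1-\eta}\eta(\tilde\pi-\hat\pi)$. Hence
$$\mathbb E[(h(r)-q)(\pi-S)]\le\kappa\omega\delta/\eta.\tag{5}$$

*Step 2: a pointwise inequality.* Lemma 2 gives
$$S\,(N(r)-h(r))+h(r)\pi\ \ge\ V(1-h(r))^++h(r)\pi\ \ge\ \pi\mathbf 1\{\pi\le V\}.$$
Rearranging,
$$S\,(N(r)-q)\ge\pi\mathbf 1\{\pi\le V\}-q\pi-(h(r)-q)(\pi-S).$$
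The left side is at most $(u-1)\mathbb E_C[CS\,\mathbf 1\{CS\le V\}]$. The conversion condition gives $q\,\mathbb E\pi\le\mathcal R(\pi)/u$. Take expectations, and use (5) and $\kappa\omega/(u-1)<2$, to get
$$\mathbb E_C\mathcal R(CS)\ge\mathcal R(\pi)/u-2\delta/\eta.$$

*Step 3: removing the perturbation.* The map $p\mapsto p\mathbf 1\{p\le v\}$ is subadditive on $[0,\infty)$, so
$$\mathcal R(CS)\le\mathcal R((1-\eta)\omega C\hat\pi)+\mathcal R(\eta C\pi).$$
By Lemma 2 and $u>2$,
$$\mathbb E_C\mathcal R(\eta C\pi)\le\mathbb E\Big[\eta\pi\Big(2+\ln^+\frac V{\eta\pi}\Big)\Big]\le\eta\Big[\Big(2+\ln\frac1\eta\Big)\mathbb E\pi+\mathbb EV\Big].$$
This proves (4). When $\delta=0$, let $\eta\downarrow0$. Dominated convergence applies because $p\mathbf 1\{p\le V\}$ is left-continuous in $p$ and at most $V$. ∎

**Corollary 1.** *Suppose the conditional survival functions are log-concave and $\Pi$ contains an optimal policy $p^*$. With $\gamma=1/e$, the rescaled fit earns at least $\rho(1/e)\mathcal R(p^*)>0.275\,\mathcal R(p^*)$.*

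*Proof.* We recall the standard bound on the sale probability $f=\mathbb P(V\ge p^*\mid X)$. Log-concavity gives $\mathbb P(V\ge sp^*\mid X)\ge f^s$ for $0<s<1$, so optimality gives $sf^s\le f$. Letting $s\uparrow1$ yields $f\ge1/e$. Thus $\gamma(p^*)\ge1/e$. ∎

Under the same assumptions, the hinge and quantile losses guarantee nothing, by Proposition 1.

## 6. Tightness of bounds

For valuation data, define $u$, $q$ and $\rho_V(\gamma)=1/u$ by (3) with $\omega$ replaced by $1$.

**Theorem 2.** *Let $0<\gamma<1$.*

1. *The largest guarantee of a convex transaction loss is $\rho(\gamma)$. It is attained by the relative hinge loss.*
2. *The largest guarantee of a convex valuation loss is $\rho_V(\gamma)$. It is attained by $qt+(V-t)^+$.*

*Both upper bounds hold already for markets with two features in which the valuation is a function of the features. Assuming log-concavity therefore does not improve them.*

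By (3), $\rho(\gamma)=\rho_V(\omega e^{1-\omega}\gamma)$, where $\omega e^{1-\omega}\approx0.711$.

| Conversion rate $\gamma$ | $\to1$ | $0.9$ | $0.5$ | $1/e$ | $0.1$ | $0.01$ |
|---|---|---|---|---|---|---|
| Transactions, $\rho$ | 0.484 | 0.442 | 0.313 | 0.275 | 0.188 | 0.125 |
| Valuations, $\rho_V$ | 1 | 0.653 | 0.373 | 0.318 | 0.205 | 0.131 |

The gap between the rows comes from one restriction: a transaction loss cannot concentrate its curvature on a single valuation.

**Lemma 3.** *For a convex transaction loss and $0<t<t'$, let $D(v)=g(t,v)-g(t',v)$. Then $D(v)\le D(v_0)+D(v_1)$ whenever $v_0\le v\le v_1$.*

*Proof.* By monotone convergence, $D(v)=\mathbb E[J(\mathbf 1\{P\le v\},P)]$, where $J\ge0$ is the increase in the right derivative of $L$ from $t$ to $t'$. At any price, a customer with valuation $v$ acts like one with valuation $v_0$ or like one with valuation $v_1$. ∎

The same observation shows that a transaction loss has $\ell(t,\cdot)$ locally bounded. Hence, by convexity, $g$ is bounded on compact subsets of $(0,\infty)^2$ for both kinds of loss.

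The proof of Theorem 2 is in Appendix A. It builds markets from groups in which no single price earns much more than $1$, while the benchmark earns $u$. A few customers to whom the benchmark quotes a very high price then cancel the loss's incentive to move toward the benchmark. The conversion rate limits how much cancellation is possible.

## 7. Cross-validation for parameter selection

The seller need not know $\gamma$. Following Algorithm 1 of Biggs (2022), fit the loss for $\gamma_k=e^{-k\varepsilon}$, $k=1,\dots,K$, and keep the fit and multiplier with the highest revenue.

By (3), the derivative of $\ln u$ with respect to $\ln(1/\gamma)$ is $1/(u-1)<1$. With exact revenue evaluation, the selected policy therefore earns at least $e^{-\varepsilon}\rho(\gamma(\pi))\mathcal R(\pi)$, simultaneously for all $\pi\in\Pi$ with $\gamma(\pi)\ge\gamma_K$.

## 8. Linear policies and generalization bounds

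**Corollary 2.** *Suppose $X\in\mathbb R^d$, $\|X\|_2\le1$, $V\le\bar v$, and $\phi\ge\phi_0$ on $(0,\bar v]$. Let $\Theta\ni0$ be a compact convex set of coefficients of norm at most $B$ that give nonnegative prices. Let $\hat\pi$ minimize the empirical loss $L_{q/\kappa}$ over $\Theta$ on $n\ge2$ independent observations. Then $(1-n^{-1/4})\omega C\hat\pi$ has expected revenue at least*
$$\rho(\gamma)\mathcal R(\pi)-O\Big(\big(B\ln n+\bar v+\sqrt d/\phi_0\big)\,n^{-1/4}\Big)$$
*for every $\pi$ in the class with $\gamma(\pi)\ge\gamma$.*

*Proof.* A VC-subgraph class of index $k$, bounded by $M$, has expected uniform deviation $O(M\sqrt{k/n})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The hinge terms are positive parts of functions in a vector space of dimension $d+1$. They form such a class with $k=O(d)$ and $M=1/\phi_0$.

Since $\lambda<1$, the linear terms have expected uniform deviation at most $B/\sqrt n$. Thus $\mathbb E\delta=O((B+\sqrt d/\phi_0)/\sqrt n)$. Apply (4) with $\eta=n^{-1/4}$. ∎

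## 9. Conclusion

A pricing loss can be accurate customer by customer and still fail over linear policies. Measuring shortfalls in relative terms restores a guarantee, and at each conversion rate below one no convex loss has a better one.

The optimality claim concerns a single fit, with no bound on the range of prices. It does not cover multistage procedures or losses that reweight customers by their features. We do not claim that the constant in Corollary 1 is sharp. When valuations are log-concave and the conditional mean valuation is linear, the bound of Biggs (2022) remains the stronger one.

## Appendix A. Proofs

### Proof of Proposition 1

Fix an integer $K$ and a large $M$. The market has three kinds of customers:

- with probability $M^{-3/2}$, $X=M(1,1)$ and $V=M$;
- with probability $M^{-3/2}$, $X=M(3/2,1)$ and $V$ is uniform on $[M,2M]$;
- otherwise $V=1$ and $X=(2^k,1)$, with $k$ uniform on $\{1,\dots,K\}$.

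The price $X_2$ is optimal in every context and always sells. Its revenue is at least $1$.

Both losses satisfy $\ell(Mt,Mv)=M^2\ell(t,v)$. As $M\to\infty$, the risk divided by $\sqrt M$ converges locally uniformly to
$$f_1(\theta_1+\theta_2)+f_2(\tfrac32\theta_1+\theta_2),$$
where $f_1$ and $f_2$ are the conditional risks for $V=1$ and for $V$ uniform on $[1,2]$.

Biggs (2022) shows that the hinge minimizer is $c\,\mathbb EV$, and that the quantile minimizer $t$ solves $\int_0^t\mathbb P(V>p)\,dp=(1-\tau)\mathbb EV$. In either case, $f_1$ and $f_2$ have unique minimizers $t_1>0$ and $t_2\ge\frac32t_1$. By convexity, the fitted coefficients converge to
$$\theta^\circ=(2t_2-2t_1,\ 3t_1-2t_2),$$
which gives a positive price in every context.

Since $\theta^\circ_2\le0$, consecutive prices $2^k\theta_1^\circ+\theta_2^\circ$ have ratio at least $2$. For large $M$, the fitted ratios are at least $3/2$ for all the given losses. Any multiple of a fit then earns at most $K^{-1}\sum_{j\ge0}(2/3)^j=3/K$ from the third kind of customer, and at most $3M^{-1/2}$ from the others. Take $K$ large, and then $M$ large. ∎

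### The extremal measures

The next two proofs use the same measures. With $q$ as in (3) and $z'=z/w$, let
$$\mu_1=r^{-2}\mathbf 1_{[q,z)}\,dr+\frac{1-w}z\,\delta_z,\qquad \mu_2=r^{-2}\mathbf 1_{[z',\infty)}\,dr,$$
where $\delta_z$ is a unit atom at $z$. Thus $\mu=\mu_1+\mu_2$ is the equal-revenue measure on $[q,\infty)$ with the mass of $[z,z')$ moved to $z$. By (2) and (3),
$$\int d\mu=\frac1q,\qquad \int r\,d\mu_1=\ln\frac zq+1-w=u.\tag{6}$$

Let $\sigma$ be the signed measure $(1-r)\mu_1+\mu_2$ restricted to $[1/\omega,\infty)$, and let $T(s)=\sigma([e^s,\infty))$. Lemma 4 in Appendix B describes $T$.

### Proof of Lemma 2

Let $f(r)=h(r)+r(1-h(r))$. For $r\le1/\omega$ we have $f(r)=r$. For $r>1/\omega$,
$$f'(r)=1-h(r)-\kappa(1-1/r),$$
which is decreasing. By (2),
$$h(z)=\kappa(\omega-1+w)=1-\kappa(1-1/z).$$
So $f$ increases up to $z$ and decreases afterwards. Also $h(z')=h(z)+\kappa(z-1)=f(z)$.

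Define $N=f$ on $(0,z]$, $N=f(z)$ on $[z,z']$, and $N=h$ on $[z',\infty)$. Then $N$ is continuous, nondecreasing and piecewise smooth. Since $h<1$ on $(0,z]$, we have $N\ge\max\{f,h\}$ everywhere, which is the required lower bound. The upper bound follows from $f(z)=1+\kappa(z-1)^2/z<2$ and $h(r)\le1+\ln^+r$.

Because $N$ is constant on $[z,z']$ and $h$ vanishes below $1/\omega$,
$$\int_q^\infty\frac{N(r)}{r^2}dr=\int f\,d\mu_1+\int h\,d\mu_2=\int r\,d\mu_1+\int h\,d\sigma=u+\kappa\int T(s)\,ds=u.$$
The last equality is Lemma 4. Since $N(q)=q$, integration by parts gives $\int_q^\infty N'(r)r^{-1}dr=u-1$. Let $C$ have density $N'(r)/((u-1)r)$ on $[q,\infty)$. The stated identity follows. ∎

### Proof of Theorem 2

**Attainment.** Part 1 follows from Theorem 1. For part 2, repeat its proof with $\delta=0$, $\omega=\kappa=1$, $h(r)=\mathbf 1\{r>1\}$ and $N(r)=\min\{r,1\}$. Take $\ln C$ uniform on $[\ln q,0]$. Here $g(t,v)=h(v/t)-q$ and $u-1=\ln(1/q)$, so the conclusions of Lemma 2 hold. The error in Step 3 is at most $\eta\mathbb E\pi$, because $C\le1$. Minimizers exist as in Section 5.1.

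**Upper bounds.**

*Step 0: degenerate losses.* Fix $v>0$ and let all customers have valuation $v$. If $g(0+,v)\le0$, then with constant features the zero policy is a minimizer, and the guarantee is zero.

If $g(\infty,v)\ge0$, then $\ell(\cdot,v)$ either has no minimizer or is minimized by all $t\ge t_0$, for some $t_0>0$. In the second case, take $X=(2^kt_0,v)$ with $k$ uniform on $\{1,\dots,K\}$. The policy $X_1$ is a minimizer and its multiples earn at most $2v/K$. The policy $X_2$ earns $v$ with conversion rate one. In both cases the guarantee is zero.

We may therefore assume
$$g(0+,v)>0>g(\infty,v)\quad\text{for all }v>0.\tag{7}$$
Put $b=-\inf_{t,v>0}g(t,v)\in(0,\infty]$.

*Step 1: blocks.* Fix $\gamma'\in(\gamma,1)$ and a small $\varepsilon>0$. From now on, $u$ and $q$ are those of $\gamma'$.

For a transaction loss, use the extremal measures, but replace $\mu_2$ by its image under
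$$r\mapsto(1+\varepsilon)\min\{r,M\},\qquad M=z'/\ln(1+\varepsilon).$$
This preserves the mass of $\mu_2$. It also preserves $\int\ln r\,d\mu_2$, because truncation subtracts $1/M$ and scaling adds $\ln(1+\varepsilon)/z'$. Redefine $\mu$, $\sigma$ and $T$ accordingly. Lemma 4 remains true, and $T$ now has compact support.

For a valuation loss, take $\mu_1=r^{-2}\mathbf 1_{[q,1)}dr+\delta_1$ and $\mu_2=\sigma=0$.

In both cases $\mu$ has compact support and mass $1/q$. Also $\int r\,d\mu_1=u$, and
$$y\,\mu([y,\infty))\le1+\varepsilon\ \text{ for all }y>0,\qquad (1-r)\mu_1+\mu_2\ge\sigma.\tag{8}$$

We describe markets by finite measures on triples $(x_1,x_2,v)$, since normalization affects neither minimizers nor ratios. The fit will be $x_1$ and the benchmark will be $x_2$. For $t,a>0$, the *block* $(t,a)$ is the sum of:

- the image of $\mu_1/a$ under $r\mapsto(t,ar,ar)$;
- the image of $\mu_2/a$ under $r\mapsto(t,0,ar)$.

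On a block, the benchmark always sells and earns $u$, while any single price earns at most $1+\varepsilon$. Define
$$G(t,a)=\int g(t,ar)\,d\mu,\qquad A(t,a)=\int r\,g(t,ar)\,d\mu_1.$$
Writing $g$ for $g(x_1,v)$, the block has $\int x_1g=tG/a$ and $\int x_2g=A$.

*Step 2: a balanced mixture.* Put $m=u/\gamma-u>0$. We claim that some finite convex combination of blocks satisfies
$$\int x_1g=0,\qquad I:=\int x_2g<bm.\tag{9}$$

By (7) and monotone convergence, $G(t,1)>0$ for small $t$, while $G(t,1)<0$ and $A(t,1)<0$ for large $t$. If $b=\infty$, two blocks suffice.

Suppose $b<\infty$ and the claim fails. Then the convex hull of the points $(tG/a,A)$ misses the ray $\{0\}\times(-\infty,bm)$. Separation gives $(\alpha,\beta)\ne(0,0)$, with $\alpha\ge0$, such that
$$\alpha\,(A(t,a)-bm)\ge\beta\,t\,G(t,a)/a\quad\text{for all }t,a>0.$$
Since $G$ takes both signs, $\alpha>0$, and we normalize $\alpha=1$. Taking $a=1$ and $t$ large shows $\beta>0$. Hence
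$$A-bm\ge G\quad\text{whenever }t=a/\beta.\tag{10}$$

Let $H=g+b\ge0$. By (8),
$$A+bu=\int rH(t,ar)\,d\mu_1\le G+\frac bq-\int H(t,ar)\,d\sigma.$$
Combining this with (10) and $1/q=u/\gamma'$ gives
$$\int H(a/\beta,ar)\,d\sigma(r)\le-bu\Big(\frac1\gamma-\frac1{\gamma'}\Big)<0\quad\text{for all }a>0.$$
For a valuation loss this is impossible, because $\sigma=0$. For a transaction loss it contradicts Lemma 5. This proves (9).

*Step 3: making $x_1$ a minimizer.* First replace $x_2=0$ by $x_2=\eta v$. For small $\eta>0$, (9) persists and $v$ becomes a function of $x_2$. The benchmark still always sells, and it earns some $u'\ge u$.

Next we add at most two atoms, of mass $O(\xi)$ for a small $\xi>0$. If $I=0$, we add nothing. Otherwise there are three cases.

- **$I>0$.** By (9), we can choose $t_1,v_1>0$ with $g_1=g(t_1,v_1)<-I/m$. Add mass $\xi$ at $(t_1,\ |I|/(\xi|g_1|),\ v_1)$. This makes $\int x_2g=0$ and raises $\int x_2$ by less than $m$. Restore $\int x_1g=0$ with an atom of mass $O(\xi)$ at a point with $x_2=0$ and $g>0$, which exists by (7).
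- **$I<0$ and $g$ is unbounded above.** Do the same with $g_1>|I|/m$, using a correcting atom with $g<0$.
- **$I<0$ and $g$ is bounded above.** Add mass $\xi$ at $(0,1,1)$, using the slope $g(0+,1)$ there. For small $\xi$, we keep $\int x_2g\le0$ and raise $\int x_2$ by less than $m$. Nonnegativity of prices now forces $\theta_2\ge0$.

In every case, convexity shows that the risk of a linear policy $\theta$ exceeds that of $x_1$ by at least
$$-(\theta_1-1)\int x_1g-\theta_2\int x_2g\ \ge0.$$
So $\hat\pi=x_1$ is a minimizer. For small $\xi$, the added atoms have features that no other customer has, so the valuation is still a function of the features.

*Step 4: revenue.* The benchmark $x_2$ earns at least $u$. Its conversion rate is at least $u'/(u'+m)\ge u/(u+m)=\gamma$.

The fit is constant on each block. Any multiple of it, and indeed any function of it, therefore earns at most $1+\varepsilon+O(\xi)$. Let $\xi\to0$, then $\varepsilon\to0$, and finally $\gamma'\downarrow\gamma$. ∎

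## Appendix B. Auxiliary proofs

**Lemma 4.** *The function $T$ vanishes on $(-\infty,-\ln\omega]$, is nonpositive on $[-\ln\omega,\ln z]$, and is nonnegative on $(\ln z,\infty)$. Its positive and negative parts both have integral $w$.*

*Proof.* For $-\ln\omega\le s\le\ln z$, equation (2) gives
$$T(s)=e^{-s}-(\ln z-s+1-w)=e^{-s}+s-(\omega-\ln\omega).$$
This is convex. It equals $0$ at the left endpoint and $1/z+w-1<0$ at the right endpoint, so it is nonpositive in between. In particular, $\sigma$ has total mass zero. By (1) and (2), the integral of $T$ over this interval is
$$\omega-\frac1z+\frac{(1-w)^2-\omega^2}2=-w.$$
For $s>\ln z$ we have $T(s)=\mu_2([e^s,\infty))\ge0$, with integral
$$\int\ln(r/z)\,d\mu_2=\frac{\ln(z'/z)+1}{z'}=w.\qquad∎$$

**Lemma 5.** *Consider a convex transaction loss with $H=g+b\ge0$, and let $\sigma$ be the truncated measure of Step 1. For every $\beta>0$,*
$$\sup_{a\ge1}\int H(a/\beta,ar)\,d\sigma(r)\ge0.$$

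*Proof.* By Lemma 4, $\Phi(s)=\int_s^\infty T$ is nonnegative and compactly supported. Define
$$F_0(t,y)=\int H(t,e^{y+s})\Phi(s)\,ds,\qquad F_1(t,y)=\int H(t,e^{y+s})T(s)\,ds,$$
$$F_2(t,y)=\int H(t,e^yr)\,d\sigma(r).$$
These functions are locally bounded and right-continuous in $t$. By Fubini's theorem, for $j=0,1$,
$$F_j(t,y'')-F_j(t,y')=\int_{y'}^{y''}F_{j+1}(t,y)\,dy.\tag{11}$$

We next bound their change in $t$. The function $F_0$ is nonnegative and nonincreasing in $t$. For $F_1$, the negative part of $T$ lies to the left of the positive part, and both have mass $w$. Lemma 3 with $v_0=1/\omega$ therefore gives, for $y\ge0$ and $t<t'$,
$$F_1(t',y)-F_1(t,y)\le w\,[H(t,v_0)-H(t',v_0)].\tag{12}$$

Put $t(y)=e^y/\beta$ and $f_j(y)=F_j(t(y),y)$. Take a partition $0=y_0<\dots<y_k=\bar y$. Move from $(t(y_i),y_i)$ to $(t(y_{i+1}),y_{i+1})$ by changing first $t$ and then $y$.

The changes in $t$ do not increase $F_0$. Their total effect on $F_1$ is at most $wH(t(0),v_0)$, because (12) telescopes and $H\ge0$. The changes in $y$ are given by (11). As the mesh tends to zero, right-continuity and bounded convergence give
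$$f_1(\bar y)\le f_1(0)+wH(t(0),v_0)+\int_0^{\bar y}f_2,\qquad f_0(\bar y)\le f_0(0)+\int_0^{\bar y}f_1.$$
If $\sup_{y\ge0}f_2(y)<0$, the first inequality gives $f_1\to-\infty$. The second then gives $f_0\to-\infty$, contradicting $F_0\ge0$. ∎
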